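# Momentum Accelerates Every Descent Method in Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In convex optimization, acceleration can be wrapped around a general inner solver. For nonconvex functions with a Lipschitz Hessian, the optimal $\epsilon^{-7/4}$ rate has instead been obtained one algorithm at a time. This paper gives a general acceleration theorem for the nonconvex setting. Consider any randomized method that satisfies the standard descent inequality on proximally regularized objectives. That inequality guarantees an $\epsilon$-stationary point in $O(\lambda/\epsilon^2)$ calls, provided $\epsilon$ is above an error floor $\sigma$. We show that an outer momentum loop, using one stochastic gradient per call, needs only $O(\sqrt\lambda/\epsilon^{7/4}+\sigma^2/\epsilon^{7/2})$ calls for small $\epsilon$. The bound has no logarithmic factors and does not assume a Lipschitz gradient. With exact values and gradients in the outer loop, $\tilde O((\sqrt\lambda+\sigma^{1/4})/\epsilon^{7/4})$ calls find a second-order stationary point, even if the inner method is only accurate to a constant. The term $\sqrt\lambda/\epsilon^{7/4}$ is optimal. Accelerated rates follow for coordinate descent, alternating minimization, surrogate minimization, variance reduction, compressed communication and local stochastic steps.

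## 1 Introduction

Gradient descent (GD) finds a point with $\|\nabla f(x)\|\le\epsilon$ in $O(\epsilon^{-2})$ iterations. If the Hessian is Lipschitz, this improves to $\tilde O(\epsilon^{-7/4})$ (Agarwal et al., 2017; Carmon et al., 2017, 2018). Jin, Netrapalli and Jordan (2018) proved that a safeguarded form of Nesterov's accelerated gradient descent (AGD) attains this rate while escaping strict saddle points. For first-order stationarity, the logarithms have since been removed (Li and Lin, 2023), and the rate has been shown to be optimal (D. Zhou, 2026; Zhang et al., 2026).

Large problems, however, are seldom solved by full gradient steps. One updates coordinates, minimizes over blocks, samples data, or works locally between rounds of communication. The guarantees for these methods share one form. With initial gap $\Delta$, after $N$ calls,
$$\mathbb E\|\nabla f(x)\|^2=O\big(\lambda\Delta/N+\sigma^2\big).$$
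Here $\lambda$ can be far smaller than the Lipschitz constant $\ell$ of the gradient, which is the reason for using the method. The floor $\sigma$ accounts for noise or bias. Switching to AGD improves the exponent but gives up the small constant.

In convex optimization one can keep both, by placing the method inside an accelerated proximal scheme (Güler, 1992; Monteiro and Svaiter, 2013; Frostig et al., 2015; Lin et al., 2015). The corresponding nonconvex scheme of Paquette et al. (2018) has rate $\tilde O(\epsilon^{-2})$. This leaves a general question: **Can momentum accelerate an arbitrary descent method on a nonconvex function?**

We prove that it can. Write $\mathcal A(\nu,c,z)$ for the output of the given method when it is started at $z$ and applied to $f+\frac\nu2\|\cdot-c\|^2$. Let $g(x)$ be an unbiased estimate of $\nabla f(x)$. Our scheme is as follows.

> **Algorithm 1: Momentum phase** $(x_0,\nu,K,\mathscr E)$
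>
> 1. $x_{-1}\leftarrow x_0$, $\ p_0\leftarrow0$
> 2. **for** $k=1,\dots,K+1$ **do**
> 3. $\quad x_k\leftarrow\mathcal A\big(\nu,\ x_{k-1}+p_{k-1},\ 2x_{k-1}-x_{k-2}\big)$
> 4. $\quad Q_k\leftarrow\nu\|p_{k-1}\|^2+\frac\nu2\|x_k-x_{k-1}-p_{k-1}\|^2$
> 5. $\quad$**if** $Q_k>\mathscr E$ or $k=K+1$ **then** set $T\leftarrow k$ and **stop**
> 6. $\quad p_k\leftarrow p_{k-1}-g(x_k)/\nu$

> **Algorithm 2: Accelerated** $\mathcal A$ $(x_{\rm init},\nu,K,\mathscr E,P)$
>
> 1. Run $P$ phases, the first from $x_{\rm init}$. Start each later phase from $x_T$ or $x_{T-1}$ of the preceding phase, chosen by a fair coin.
> 2. Choose one phase uniformly at random. If it has $Q_T\le\mathscr E$, output its average $\bar x=\frac1K\sum_{k=1}^Kx_k$. Otherwise output any point.

Two features are essential.

- **Reflected warm start (Line 3).** The inner method starts at the reflection of $x_{k-2}$ through $x_{k-1}$. In general this is not the proximal center.
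- **Momentum built from gradients (Line 6).** The momentum sums gradients rather than displacements, so errors of the inner method do not accumulate in it.

Algorithm 2 achieves the optimal rate of AGD with $\ell$ replaced by $\lambda$, and it converges below the floor $\sigma$ (Theorem 3). It uses no function values, no test for negative curvature, and no accurate solution of a subproblem. With exact values and gradients, a second construction finds second-order stationary points at the rate $\tilde O(\epsilon^{-7/4})$, even for constant $\sigma$ (Theorem 4).

### 1.1 Related Work

| Method (unit of cost) | Method alone, $\times\epsilon^{-2}$ | AGD, $\times\epsilon^{-7/4}$ | **This work**, $\times\epsilon^{-7/4}$ |
|---|---|---|---|
| Any descent method (calls) | $\lambda$ | | $\sqrt\lambda$ |
| Coordinate descent (partial derivatives) | $d\bar\ell$ | $d\sqrt\ell$ | $d\sqrt{\bar\ell}$ |
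| Alternating minimization (iterations) | $\ell_1$ | $\sqrt\ell$ | $\sqrt{\ell_1}$ |
| Surrogate minimization (gradients) | $\ell_h$ | $\sqrt\ell$ | $\sqrt{\ell_h}$ |
| Variance reduction (component gradients) | $\sqrt n\,\ell$ | $n\sqrt\ell$ | $n^{3/4}\sqrt\ell$ |
| Compression, $n\le d^2$ workers (numbers sent by each) | $d\ell/\sqrt n$ | $d\sqrt\ell$ | $d\sqrt\ell/n^{1/4}$ |
| $\tau$ local stochastic steps, many machines (rounds) | $\tau^{-1/4}$ | $1$ | $\tau^{-1/8}$ |

*Table 1: Leading terms in the cost of finding a first-order stationary point. Parameters are defined in Proposition 6. Those not displayed are treated as constants.*

**Accelerating gradient descent.** The $\epsilon^{-7/4}$ rate is now known without knowledge of parameters (Marumo and Takeda, 2024), without restarts (Hermant et al., 2026; Ushiyama and Sato, 2026), and through step sizes alone (He and Jiang, 2026). Building on Cutkosky et al. (2023), Patitucci et al. (2025) obtain $O(\epsilon^{-7/4}+\sigma^2\epsilon^{-7/2})$ with stochastic gradients. When $\mathcal A$ is a single gradient step, Algorithm 1 resembles their extrapolated update. Each of these works analyzes a particular iteration.

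**Reductions.** Carmon et al. (2018) reduce nonconvex optimization to eigenvector computations and accurately solved strongly convex problems. Adil et al. (2025) accelerate methods that are given an approximate Hessian. Xu et al. (2018) and Allen-Zhu and Li (2018) add second-order guarantees to a given method, without improving its first-order rate. The variance-reduction row of Table 1 was known up to logarithms (Agarwal et al., 2017; Allen-Zhu and Li, 2018; Q. Zhou, 2026). We know of no earlier reduction that improves the exponent from the descent inequality alone.

**Outer momentum.** Momentum around an inner optimizer is common in distributed training (Wang et al., 2020; Douillard et al., 2023). Algorithm 1 has this structure, but it adds a proximal term and uses a different momentum update. Our theorems do not cover those particular algorithms.

### 1.2 Main Techniques

**A Hamiltonian that accounts for the inner method.** Following Jin et al. (2018), we track a sum of potential and kinetic energy. Our potential is $f(x_k)+f(x_{k-1})$. The reason is the expansion
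$$f(x+v)-f(x-v)=2\langle\nabla f(x),v\rangle+O(\|v\|^3),$$
in which the Hessian cancels, whatever its size or sign. It determines the value at the reflected warm start up to a small error. As a result, every decrease achieved by the inner method is subtracted from the Hamiltonian, where it pays for that method's error. Related Hessian-free inequalities appear in Marumo and Takeda (2024).

**Improve or localize.** We use this framework of Jin et al. (2018), together with the restart and averaging of Li and Lin (2023). Large kinetic energy means that the objective has dropped. Small kinetic energy means that the iterates stay close together and the gradients sum to a small vector. Correcting an inexact proximal step by a fresh gradient, as in Line 6, is the device used by Monteiro and Svaiter (2013) for convex problems.

**Magnification.** A method with an error floor cannot resolve the weak signal that leads out of a saddle. We therefore call it at two centers separated by much more than its resolution, and rescale the difference of the answers. This solves a linear system in the shifted Hessian to constant relative accuracy. Iterative refinement and a shift-and-invert iteration, in the spirit of Garber et al. (2016), then reveal negative curvature.

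## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms. The symbols $O$ and $\Omega$ hide absolute constants, and $\tilde O$ also hides logarithms. Throughout, $f:\mathbb R^d\to\mathbb R$ is twice continuously differentiable and $f(x_{\rm init})-\inf f\le\Delta$. For a weight $\nu>0$ and a center $c$, put
$$\Phi_{\nu,c}(z)=f(z)+\tfrac\nu2\|z-c\|^2 .$$
This function need not be convex.

### 2.2 Nonconvex Setting

**Definition 1.** The function $f$ is *$\ell$-smooth* if $\nabla f$ is $\ell$-Lipschitz. It is *$\rho$-Hessian Lipschitz* if $\nabla^2f$ is $\rho$-Lipschitz.

**Definition 2.** A point $x$ is an *$\epsilon$-first-order stationary point* if $\|\nabla f(x)\|\le\epsilon$. It is an *$\epsilon$-second-order stationary point* if also $\nabla^2f(x)\succeq-\sqrt{\rho\epsilon}\,I$.

The following result is used only for our optimality statement, Theorem 5.

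**Theorem 1** (Zhang et al., 2026, Theorem 3.1). *There are absolute constants $c_0,C_0>0$ with the following property. Let $\epsilon\le c_0\ell^2/\rho$ and $\Delta\ge C_0\sqrt{\epsilon^3/\rho}$. Suppose a randomized algorithm makes at most $N$ value and gradient queries. Suppose it finds an $\epsilon$-first-order stationary point with probability at least $2/3$, in every dimension, for every $\ell$-smooth and $\rho$-Hessian Lipschitz $f$ with $f(0)-\inf f\le\Delta$. Then $N\ge c_0\Delta\ell^{1/2}\rho^{1/4}\epsilon^{-7/4}$.*

### 2.3 Descent Methods

**Definition 3.** A randomized procedure $\mathcal A$ is a *$(\lambda,\sigma)$-descent method* for $f$ if, for all $\nu\ge\lambda$ and all $c,z$, the output $z^+=\mathcal A(\nu,c,z)$ satisfies
$$\mathbb E\Big[\Phi(z^+)+\frac2\nu\|\nabla\Phi(z^+)\|^2\Big]\le\Phi(z)+\frac{2\sigma^2}\nu,\qquad\Phi=\Phi_{\nu,c}.\tag{1}$$
The expectation is conditional on everything preceding the call.

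Subject to (1), the method is arbitrary. It may be biased, move a long distance, or stop at a saddle point. Repeating it with $\nu=\lambda$ and $c=z$ gives the guarantee displayed in the introduction.

Inequality (1) follows from the telescoped bound that a standard nonconvex analysis provides.

**Lemma 2.** *Let $m>0$. Suppose that for all $\nu\ge\lambda$, $c$ and $z$, a method produces iterates with*
$$\mathbb E\Phi(z_t)+\frac2{m\nu}\sum_{s<t}\big(\mathbb E\|\nabla\Phi(z_s)\|^2-\sigma^2\big)\le\Phi(z)\qquad\text{for all }t\ge0.\tag{2}$$
*Stopping it at an independent geometric time on $\{0,1,\dots\}$ with mean $m$ gives a $(\lambda,\sigma)$-descent method.*

## 3 Main Results

Our first theorem requires only that the Hessian vary slowly at one scale. Let $\gamma>0$ satisfy
$$\|\nabla^2f(x)-\nabla^2f(y)\|\le\gamma\quad\text{whenever}\quad\|x-y\|\le\epsilon/\gamma.\tag{3}$$
For a $\rho$-Hessian Lipschitz function we take $\gamma=\sqrt{\rho\epsilon}$.

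**Setting of hyperparameters.** Set
$$K=\left\lceil\max\Big\{100,\ \sqrt{\lambda/\gamma},\ 1600\frac{\sigma^2}{\epsilon^2}\Big\}\right\rceil,\quad\nu=\gamma K^2,\quad R=\frac\epsilon{2\gamma},\quad\mathscr E=\gamma R^2,\quad P=\left\lceil\frac{40\Delta}{\mathscr E}\right\rceil.\tag{4}$$

**Theorem 3.** *Assume (3), and let $\mathcal A$ be a $(\lambda,\sigma)$-descent method. Assume that, conditionally on the past, $g(x)$ has mean $\nabla f(x)$ and variance at most $\sigma^2$. With parameters (4), Algorithm 2 outputs an $\epsilon$-first-order stationary point with probability at least $9/10$. The number of calls to $\mathcal A$ and $g$ is*
$$O\left(\Big(1+\frac{\gamma\Delta}{\epsilon^2}\Big)\Big(1+\sqrt{\frac\lambda\gamma}+\frac{\sigma^2}{\epsilon^2}\Big)\right).$$
*If $f$ is $\rho$-Hessian Lipschitz and $\Delta\ge\sqrt{\epsilon^3/\rho}$, this is*
$$O\left(\frac{\lambda^{1/2}\rho^{1/4}\Delta}{\epsilon^{7/4}}+\frac{\sigma^2\rho^{1/2}\Delta}{\epsilon^{7/2}}+\frac{\rho^{1/2}\Delta}{\epsilon^{3/2}}\right).$$

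The first term dominates the third when $\epsilon\le\lambda^2/\rho$. If the Hessian is only uniformly continuous, we may let $\gamma\to0$ as $\epsilon\to0$. Every descent method with $\sigma=0$ is then accelerated to $o(\epsilon^{-2})$ calls.

With exact information in the outer loop, we can also escape saddle points, and the floor no longer affects the exponent.

**Theorem 4.** *Let $f$ be $\rho$-Hessian Lipschitz, let $\Delta\ge\sqrt{\epsilon^3/\rho}$ and $\delta\in(0,1)$, and let $\mathcal A$ be a $(\lambda,\sigma)$-descent method. Put*
$$\Lambda=\lambda+100\sqrt{\rho(\sigma+\epsilon)},\qquad\chi=\log\frac{d\Lambda\Delta}{\epsilon^2\delta}.$$
*There is an algorithm that outputs an $\epsilon$-second-order stationary point with probability at least $1-\delta$. Its expected number of calls to $\mathcal A$ and exact evaluations of $f$ and $\nabla f$ is*
$$O\left(\frac{\Lambda^{1/2}\rho^{1/4}\Delta}{\epsilon^{7/4}}\,\chi^3\right).$$

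No general reduction improves the first term of Theorem 3.

**Theorem 5.** *Let $\epsilon\le c_1\lambda^2/\rho$ and $\Delta\ge C_1\sqrt{\epsilon^3/\rho}$, for suitable absolute constants. Consider finding an $\epsilon$-first-order stationary point of every $\rho$-Hessian Lipschitz function with gap at most $\Delta$, with probability at least $2/3$. In each of the following models this requires $\Omega(\lambda^{1/2}\rho^{1/4}\Delta\epsilon^{-7/4})$ queries in the worst case.*

*(a) A query calls an unknown $(\lambda,0)$-descent method, or evaluates $f$ and $\nabla f$ at any point.*

*(b) A query specifies $c$ and receives an exact global minimizer of $\Phi_{\lambda,c}$, together with $f$ and $\nabla f$ at that minimizer.*

Algorithm 2 matches both bounds. For (b), enlarge $\gamma$ by a factor of at most four so that $\sqrt{\lambda/\gamma}$ is an integer, at least $100$. Then $\nu=\lambda$, and gradients are needed only at outputs of $\mathcal A$. Thus the descent inequality with $\sigma=0$ gives the same worst-case rate as exact proximal minimization.

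The next proposition supplies the rows of Table 1. Costs are expected costs per call, including the evaluation of $g$.

**Proposition 6.** *The following are descent methods with the stated parameters.*

*(a) **Gradient steps.** If $f$ is $\ell$-smooth, one gradient step has parameters $(3\ell,0)$. With stochastic gradients of variance $\varsigma^2$, $O(1)$ steps have parameters $(\ell,\varsigma)$.*

*(b) **Coordinate descent.** Suppose $\partial_{ii}f\le L_i$ with $L_i\ge0$, and let $\bar\ell=\frac1d\sum_iL_i$. Then $O(d)$ partial derivatives give parameters $(\bar\ell,0)$.*

*(c) **Alternating minimization.** Split the variables into two blocks. If the first diagonal block of $\nabla^2f$ is at most $\ell_1I$, then $O(1)$ exact block minimizations and one gradient give parameters $(\ell_1,0)$.*

*(d) **Surrogate minimization.** Suppose $f=f_0+h$, where $h$ is $\ell_h$-smooth and $f_0$ plus a quadratic can be minimized. Then $O(1)$ gradients of $h$ give parameters $(36\ell_h,0)$.*

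*(e) **Variance reduction.** Suppose $f=\frac1n\sum_if_i$ and $\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|^2\le\ell^2\|x-y\|^2$. Then $O(n)$ component gradients give parameters $(O(\ell/\sqrt n),0)$.*

*(f) **Compression.** In (e), let worker $i$ hold $f_i$. Sending $O(d)$ numbers from each worker to a server gives parameters $(O(\ell/d+\ell/\sqrt n),0)$.*

*(g) **Local steps.** Let $f$ be $\ell$-smooth and $\rho$-Hessian Lipschitz. Suppose each of $M$ machines computes $\tau\ge32$ independent stochastic gradients of variance $\varsigma^2$ between communications. Then $O(1)$ communication rounds give $\lambda=O(\ell/\tau+\sqrt{\rho\varsigma}\,\tau^{-1/4})$ and $\sigma^2=2\varsigma^2/(M\tau)$.*

For example, fix $\ell,\rho,\varsigma,\Delta$ in (g). Theorem 3 gives
$$O\Big(\tau^{-1/8}\epsilon^{-7/4}+\frac{\epsilon^{-7/2}}{M\tau}+\epsilon^{-3/2}\Big)$$
communication rounds. The rate of Patitucci et al. (2025) gives $\epsilon^{-7/4}+\epsilon^{-7/2}/(M\tau)$ with minibatches, and $\epsilon^{-7/2}/\tau$ on one machine. Our bound improves on both when $1\ll\tau\ll\epsilon^{-2}$ and $M$ is large.

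## 4 Overview of Analysis

Sections 4.1 and 4.2 prove Theorem 3 from three lemmas. Section 4.3 describes the algorithm behind Theorem 4. All remaining proofs are in the appendices.

### 4.1 Hamiltonian

Consider one phase. Write $v_k=x_k-x_{k-1}$ and $\Phi_k=\Phi_{\nu,\,x_k+p_k}$. Define the decrease and residual of the $k$th call, and the gradient noise, by
$$D_k=\Phi_{k-1}(x_{k-1}+v_{k-1})-\Phi_{k-1}(x_k),\qquad e_k=\nabla\Phi_{k-1}(x_k),\qquad\zeta_k=g(x_k)-\nabla f(x_k).$$
The Hamiltonian is
$$E_k=f(x_k)+f(x_{k-1})+Q_k .$$

**Lemma 7** (Hamiltonian inequality). *Assume (3). Whatever points the calls return, $E_1=2f(x_0)-D_1$, and for $1\le k<T$,*
$$E_{k+1}\le E_k-D_{k+1}+\frac3{2\nu}\|e_k+\zeta_k\|^2-2\langle\zeta_k,v_k\rangle+\frac{3\mathscr E}{K^2}.$$

The residual enters only through its square. There is no term $\langle e_k,v_k\rangle$, so the direction of the inner error is irrelevant. By (1), $D_k$ covers $\frac3{2\nu}\|e_k\|^2$ in expectation, up to the floor. Residuals of order $\sqrt K\,\epsilon$, far above the target accuracy, can be tolerated.

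### 4.2 Improve or Localize

Call a phase *localized* if $Q_T\le\mathscr E$. This forces $T=K+1$.

**Lemma 8** (Improve). *In the setting of Theorem 3, let $x^+$ be uniform on $\{x_T,x_{T-1}\}$. Conditionally on the start of the phase,*
$$2\,\mathbb Ef(x^+)\le2f(x_0)-\mathscr E\Big(\Pr[\text{not localized}]-\frac1{25}\Big).$$

**Lemma 9** (Localize). *Assume (3). In a localized phase, $\|\bar x-x_0\|\le\sqrt3R$ and*
$$\|\nabla f(\bar x)\|\le\frac{3\epsilon}4+\Big\|\frac1K\sum_{1\le k<T}\zeta_k\Big\|.$$

**Proof of Theorem 3.** Sum Lemma 8 over the $P$ phases. A uniformly chosen phase fails to be localized with probability at most
$$\frac{2\Delta}{P\mathscr E}+\frac1{25}\le0.09 .$$
In each phase, $\frac1K\sum_{k<T}\zeta_k$ is a stopped martingale with second moment at most $\sigma^2/K$. Its norm exceeds $\epsilon/4$ with probability at most $16\sigma^2/(K\epsilon^2)\le0.01$. Outside these two events, Lemma 9 gives $\|\nabla f(\bar x)\|\le\epsilon$. Each oracle is called at most $(K+1)P$ times. ∎

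### 4.3 Main Framework for Escaping Saddle Points

We now work in the setting of Theorem 4, with $\gamma=\sqrt{\rho\epsilon}$ and with $R,\mathscr E$ as in (4). Put
$$\mathscr G=\frac{\mathscr E}{192}=\frac{\gamma^3}{768\rho^2}.$$
The algorithm proceeds in *stages*. A stage has an anchor $x$, initially $x_{\rm init}$, and we write $H=\nabla^2f(x)$. To *inspect* a point $z$ is to evaluate $f(z)$. If $f(z)\le f(x)-\mathscr G$, the stage ends immediately with *progress*, and $z$ becomes the next anchor. There are therefore at most $N_0=1+\Delta/\mathscr G$ stages.

For a weight $\nu\ge\Lambda$, put $r=\nu/(100\rho)$. We use $\mathcal A$ only through the following routine.

> **Algorithm 3: Request** $(\nu,c)$, for $\|c-x\|\le r$
>
> 1. Set $z\leftarrow x$. Repeat $z\leftarrow\mathcal A(\nu,c,z)$, at least once, until $\|\nabla\Phi_{\nu,c}(z)\|\le\nu r/20$.
> 2. Inspect $z$.
> 3. If $\|z-c\|\le2r$, return $z$. Otherwise go to Line 1.

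**Lemma 10** (Cost of requests). *If the whole algorithm makes at most $N$ requests, its expected number of calls to $\mathcal A$ is $O(N+\Delta/\mathscr G)$.*

**Lemma 11** (Magnification). *Given $b\in\mathbb R^d$ and $\nu\ge\Lambda$, two requests either make progress or produce $u$ with*
$$\|(H+\nu I)u-b\|\le\|b\|/4,\qquad\|u\|\le5\|b\|/\nu .$$
*For $j\ge1$, $O(j)$ requests and gradient evaluations either make progress or produce $u$ with $\|(H+\nu I)u-b\|\le2^{-j}\|b\|$.*

Each stage runs the procedures of the next two lemmas, in order. Their cost bounds hold for every $H$.

**Lemma 12** (Negative curvature). *There is a procedure using $O(\chi^3\sqrt{\Lambda/\gamma})$ requests and additional evaluations with the following property. If $H$ has an eigenvalue below $-\gamma$, it makes progress with probability at least $1-\delta/N_0$.*

**Lemma 13** (Nearly convex anchor). *There is a procedure using $O(\chi\sqrt{\Lambda/\gamma})$ requests and additional evaluations with the following property. If $H\succeq-\gamma I$, it either makes progress or returns $\bar x$ with $\|\nabla f(\bar x)\|\le\epsilon$ and $\nabla^2f(\bar x)\succeq-2\gamma I$.*

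## 5 Conclusions

Under Hessian smoothness, the inequality that gives a method its $\epsilon^{-2}$ rate is enough to accelerate it to $\epsilon^{-7/4}$ and to make it escape saddle points. The method keeps the advantage expressed by $\lambda$, and the dependence on $\lambda$ is optimal.

Several questions remain. We have not proved that the dependence on $\sigma$ is optimal in either theorem. Theorem 5 concerns general reductions, so a particular row of Table 1 might be improved by using more structure. It would also be useful to know when the proximal term can be omitted, and whether the $\epsilon^{-5/3}$ rate of Carmon et al. (2017) for Lipschitz third derivatives admits an equally simple reduction.

## Appendix A: Proof of Hamiltonian Lemmas

Cauchy–Schwarz gives $\|v\|^2\le3(\|p\|^2+\frac12\|v-p\|^2)$. Since $\mathscr E/\nu=R^2/K^2$,
$$Q_k\le\mathscr E\quad\Longrightarrow\quad\|p_{k-1}\|\le R/K\ \text{ and }\ \|v_k\|\le\sqrt3R/K.\tag{5}$$
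Also, $e_k=\nabla f(x_k)+\nu(v_k-p_{k-1})$. Line 6 of Algorithm 1 therefore gives
$$\nu(v_k-p_k)=e_k+\zeta_k\qquad(1\le k<T).\tag{6}$$

**Proof of Lemma 7.** By definition, $E_{k+1}=\Phi_k(x_{k+1})+f(x_k)+\nu\|p_k\|^2$. Hence
$$E_{k+1}+D_{k+1}=f(x_k+v_k)+f(x_k)+\nu\|p_k\|^2+\tfrac\nu2\|v_k-p_k\|^2.\tag{7}$$
For $k=0$ the right side is $2f(x_0)$.

Let $1\le k<T$. By (5), $\|v_k\|\le\epsilon/\gamma$. Expand $f(x_k\pm v_k)$ to second order at $x_k$. By (3), each remainder has absolute value at most $\frac\gamma2\|v_k\|^2$. Subtracting the two expansions and using (5),
$$f(x_k+v_k)\le f(x_{k-1})+2\langle\nabla f(x_k),v_k\rangle+3\mathscr E/K^2 .$$
Since $\nabla f(x_k)=\nu(p_{k-1}-p_k)-\zeta_k$,
$$2\langle\nabla f(x_k),v_k\rangle=\nu\Big(\|p_{k-1}\|^2-\|p_k\|^2+\|v_k-p_k\|^2-\|v_k-p_{k-1}\|^2\Big)-2\langle\zeta_k,v_k\rangle .$$
Substitute both relations into (7) and discard the term $-\nu\|v_k-p_{k-1}\|^2$:
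$$E_{k+1}+D_{k+1}\le f(x_k)+f(x_{k-1})+\nu\|p_{k-1}\|^2+\tfrac{3\nu}2\|v_k-p_k\|^2-2\langle\zeta_k,v_k\rangle+\frac{3\mathscr E}{K^2}.$$
The first three terms on the right sum to at most $E_k$. Equation (6) completes the proof. ∎

Summing Lemma 7 gives, on every sample path,
$$E_T\le2f(x_0)-\sum_{k=1}^TD_k+\sum_{k=1}^{T-1}\Big(\frac3{2\nu}\|e_k+\zeta_k\|^2-2\langle\zeta_k,v_k\rangle\Big)+\frac{3\mathscr E}K.\tag{8}$$

**Proof of Lemma 8.** We first check integrability. On $\{k<T\}$, the vectors $x_k,v_k,p_{k-1}$ are bounded by (5). So $p_k$ is square integrable and $\Phi_k(x_k+v_k)$ is integrable there. By (1) and $\Phi_k\ge\inf f$, both $D_{k+1}$ and $\|e_{k+1}\|^2$ are integrable there too.

Let $S=\mathbb E\sum_{k\le T}\|e_k\|^2$. The event $\{k\le T\}$ is determined before the $k$th call, so (1) gives
$$\mathbb E\sum_{k\le T}D_k\ge\frac2\nu\big(S-(K+1)\sigma^2\big).$$
The event $\{k<T\}$ and the vectors $e_k,v_k$ are determined before $\zeta_k$ is drawn. So the second sum in (8) has expectation at most $\frac3{2\nu}(S+K\sigma^2)$. Therefore
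$$\mathbb EE_T-2f(x_0)\le\frac{4K\sigma^2}\nu+\frac{3\mathscr E}K=\Big(\frac{16\sigma^2}{K\epsilon^2}+\frac3K\Big)\mathscr E\le\frac{\mathscr E}{25}.$$
Finally, $\mathbb EE_T=2\,\mathbb Ef(x^+)+\mathbb EQ_T$, and $\mathbb EQ_T\ge\mathscr E\Pr[\text{not localized}]$. ∎

**Proof of Lemma 9.** In a localized phase, (5) applies for all $k\le K+1$. Thus $\|x_j-x_k\|\le\sqrt3R|j-k|/K$. This gives $\|\bar x-x_0\|\le\sqrt3R$, and $\|x_k-\bar x\|\le R$ for $1\le k\le K$. It also gives
$$\frac1K\sum_{k=1}^K\|x_k-\bar x\|^2=\frac1{2K^2}\sum_{j,k=1}^K\|x_j-x_k\|^2\le\frac{K^2}{12}\cdot\frac{3R^2}{K^2}=\frac{R^2}4 .$$
Expand each $\nabla f(x_k)$ at $\bar x$. The linear terms average to zero, so by (3),
$$\Big\|\nabla f(\bar x)-\frac1K\sum_{k=1}^K\nabla f(x_k)\Big\|\le\frac\gamma K\sum_{k=1}^K\|x_k-\bar x\|\le\frac{\gamma R}2=\frac\epsilon4 .$$
Moreover, $\frac1K\sum_{k=1}^Kg(x_k)=-\nu p_K/K$. By (5), this has norm at most $\gamma R=\epsilon/2$. The triangle inequality finishes the proof. ∎

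## Appendix B: Proof of Theorems 4 and 5

### B.1 Common setup

**Proof of Lemma 10.** Call one execution of Lines 1–3 of Algorithm 3 an *attempt*. Call it *rejected* if it returns to Line 1. Condition on the history before an attempt, and put $\beta=\nu r/20$ and $B=\nu r^2$. Since $\nu\ge100\sqrt{\rho(\sigma+\epsilon)}$,
$$\beta\ge2\sigma,\qquad\mathscr G\le B/4,\qquad\beta^2/\nu=B/400 .$$

Let $z_1,\dots,z_J$ be the outputs of $\mathcal A$ in the attempt, and let $J_n=\min\{J,n\}$. Every output before the last has $\|\nabla\Phi\|>\beta$. Summing (1) up to $J_n$ gives
$$\mathbb E\Phi(z_{J_n})+\frac2\nu\Big(\beta^2(\mathbb EJ_n-1)-\frac{\beta^2}4\mathbb EJ_n\Big)\le\Phi(x)\le f(x)+\frac B2 .$$
Since $\Phi$ is bounded below, $J$ is finite almost surely. By Fatou's lemma, the same inequality holds with $J$ in place of $J_n$.

Let $Y=f(x)-f(z_J)$ if the attempt makes progress, and $Y=0$ otherwise. In all cases,
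$$\Phi(z_J)\ge f(x)-Y-\mathscr G+2B\cdot\mathbf 1[\text{rejected}].$$
Substitute this and divide by $B$:
$$\frac3{800}\mathbb EJ+2\Pr[\text{rejected}]\le\frac12+\frac1{200}+\frac14+\frac{\mathbb EY}B\le1+\frac{\mathbb EY}{\mathscr G}.$$
Hence $\frac3{800}\mathbb EJ\le\Pr[\text{not rejected}]+\mathbb EY/\mathscr G$.

Now sum over all attempts of the algorithm. Each request has at most one attempt that is not rejected. Each nonzero $Y$ is the drop between two consecutive anchors, so $\sum Y\le\Delta$. The expected number of calls is therefore at most $\frac{800}3(N+\Delta/\mathscr G)$. ∎

**Proof of Lemma 11.** For $b=0$, take $u=0$. Otherwise, let $z_1$ and $z_2$ answer requests with centers $x$ and $x+rb/\|b\|$. Then
$$\|z_1-x\|\le2r,\qquad\|z_2-x\|\le3r,\qquad\|z_2-z_1\|\le5r .$$
Subtracting the two stationarity conditions gives
$$\Big\|\nabla f(z_2)-\nabla f(z_1)+\nu(z_2-z_1)-\nu r\frac b{\|b\|}\Big\|\le0.1\,\nu r .$$
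Within distance $3r$ of $x$ we have
$$\|\nabla^2f-H\|\le3\rho r=0.03\,\nu.\tag{9}$$
So replacing $\nabla f(z_2)-\nabla f(z_1)$ by $H(z_2-z_1)$ adds at most $0.15\,\nu r$ to the error. The vector $u=\frac{\|b\|}{\nu r}(z_2-z_1)$ has both required properties.

For the second claim, note that $(\nabla f(x+tu)-\nabla f(x))/t$ is within $\rho t\|u\|^2/2$ of $Hu$. Residuals can therefore be computed to any prescribed accuracy with $O(1)$ gradients. Start from $u=0$. Suppose the residual $b-(H+\nu I)u$ has norm at most $a_i=2^{-i}\|b\|$. Compute it with error at most $a_i/5$, apply the first claim to the computed vector, and add the result to $u$. The new residual has norm at most $\frac14\cdot\frac65a_i+\frac15a_i=a_{i+1}$. ∎

### B.2 Proof for the negative-curvature scenario

**Proof of Lemma 12.** To *test* a vector $u\ne0$, inspect the two points $x\pm su/\|u\|$, where $s=\gamma/(4\rho)$. If $u^\top Hu\le-\frac\gamma8\|u\|^2$, one of them has value at most
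$$f(x)-\frac{\gamma s^2}{16}+\frac{\rho s^3}6=f(x)-\mathscr G .$$
So, as long as no progress is made, every tested vector satisfies
$$u^\top Hu\ge-\tfrac\gamma8\|u\|^2.\tag{10}$$

*The procedure.* If $-\mu<0$ is an eigenvalue of $H$, a step of length $2\mu/\rho$ along its eigenvector, with the better sign, lowers $f$ by at least $2\mu^3/(3\rho^2)$. Hence $\mu\le\mu_{\max}=(3\rho^2\Delta/2)^{1/3}$. Consider the pairs
$$(\nu,\theta)=\big(\Lambda,\sqrt{\gamma/\Lambda}\big),\qquad(\nu,\theta)=\big(4^j\Lambda,\tfrac12\big)\quad(1\le j\le j_{\max}),$$
where $j_{\max}=O(\chi)$ is the least nonnegative integer with $4^{j_{\max}}\Lambda\ge\mu_{\max}$. Every pair has $\theta\le\frac12$ and $\theta^2\nu\ge\gamma$. The intervals $[\theta^2\nu,\nu]$ cover $[\gamma,\mu_{\max}]$.

Draw $w_0$ uniformly from the unit sphere, and put $a=\delta/(N_0\sqrt d)$. For each pair, set $u_0=0$ and take $J=\lceil\frac2\theta\log\frac7{a\theta}\rceil$ steps. In step $k+1$, use Lemma 11 with $b=\nu(u_k+w_k)$ to find $u_{k+1}$ with residual at most $\nu a\theta/2$. Set $w_{k+1}=u_{k+1}-u_k$, and test both $u_{k+1}$ and $w_{k+1}$. Thus
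$$Hu_{k+1}=\nu(w_k-w_{k+1}+\xi_{k+1}),\qquad\|\xi_{k+1}\|\le a\theta/2.\tag{11}$$

*Without progress, the iterates grow slowly.* By (10) and (11),
$$\begin{aligned}u_{k+1}^\top Hu_{k+1}-u_k^\top Hu_k&=2\langle Hu_{k+1},w_{k+1}\rangle-w_{k+1}^\top Hw_{k+1}\\&\le\nu\big(\|w_k\|^2-\|w_{k+1}\|^2+\theta\|w_{k+1}\|\big)+\tfrac\gamma8\|w_{k+1}\|^2 .\end{aligned}$$
Let $W_k=\sum_{j=1}^k\|w_j\|$, so that $\|u_k\|\le W_k$. Sum the last display, apply (10) to $u_k$, and use $\gamma\le\theta^2\nu$. This gives
$$\|w_k\|^2\le1+\theta W_k+\tfrac{\theta^2}4W_k^2=S_k^2,\qquad\text{where }S_k=1+\tfrac\theta2W_k .$$
Consequently $S_k-S_{k-1}\le\frac\theta2S_k$, so $S_k\le(1-\theta/2)^{-k}$. Therefore
$$\|u_k\|+\|w_k\|\le\frac3\theta\Big(1-\frac\theta2\Big)^{-k}.\tag{12}$$

*Cost.* Since $(1-\theta/2)^{-1}\le e^\theta$, (12) gives $\|u_k+w_k\|\le147/(a^2\theta^3)$ for $k<J$. Each step thus uses $O(\log\frac1{a\theta})=O(\chi)$ requests and evaluations. The total over all pairs is $O(\chi^2\sqrt{\Lambda/\gamma}+\chi^3)$.

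*Negative curvature forces faster growth.* Suppose $Hq=-\mu q$ with $\|q\|=1$ and $\mu>\gamma$. Choose a pair with $\alpha=\sqrt{\mu/\nu}\in[\theta,1]$, and let $y_k=\langle q,w_k+\alpha u_k\rangle$. Taking the inner product of (11) with $q$ gives
$$(1-\alpha)y_{k+1}=y_k+\langle q,\xi_{k+1}\rangle .$$
A uniform unit vector satisfies $|\langle q,w_0\rangle|\ge a$ with probability at least $1-a\sqrt d=1-\delta/N_0$. On this event, if no progress is made,
$$(1-\alpha)^J|y_J|\ge a-\frac{a\theta}{2\alpha}\ge\frac a2 .$$
But (12) gives
$$(1-\alpha)^J|y_J|\le\frac3\theta\Big(\frac{1-\theta}{1-\theta/2}\Big)^J\le\frac3\theta e^{-\theta J/2}\le\frac{3a}7 .$$
This is a contradiction, so progress is made on that event. ∎

### B.3 Proof for the nearly convex scenario

**Proof of Lemma 13.** Run Algorithm 1 from $x_0=x$ with exact gradients, $K=\lceil\max\{100,\sqrt{\Lambda/\gamma}\}\rceil$ and $\nu=\gamma K^2$. Replace Line 3 by the solver below, which ensures $\|e_k\|\le\epsilon$. Since $\nu\ge10^4\gamma$, we have $2R\le r/100$.

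*The solver.* Let $c$ be a center with $\|c-x\|\le2R$, and let $\Phi=\Phi_{\nu,c}$. Start at the answer $z$ to a request with center $x$. Then
$$\|z-x\|\le2r,\qquad\|\nabla\Phi(z)\|\le\nu r/20+2\nu R\le\nu r/10 .$$
Repeatedly apply the first claim of Lemma 11 to $b=\nabla\Phi(z)$, and replace $z$ by $z-u$. If both points are within $3r$ of $x$, then (9) gives
$$\|\nabla\Phi(z-u)\|\le\tfrac14\|b\|+0.03\,\nu\|u\|\le\tfrac12\|b\| .$$
By induction, the total movement is at most $\frac5\nu\cdot\frac{\nu r}{10}\sum_{j\ge0}2^{-j}=r$, so the points do stay within $3r$ of $x$. As $\nu r/\epsilon=K^4/100$, after $O(\log K)=O(\chi)$ repetitions we have $\|\nabla\Phi(z)\|\le\epsilon$.

*The centers are admissible.* For $1\le k<T$, (5) and (6) give
$$\|x_k-x\|\le\sqrt3R,\qquad\|v_k\|\le\sqrt3R/K,\qquad\|p_k-v_k\|\le\epsilon/\nu=2R/K^2 .$$
So both $x_k+p_k$ and $x_k+v_k$ are within $2R$ of $x$. This also holds for $k=0$. By induction the solver applies at every step, and the cost bound follows.

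*The outcome.* Suppose $H\succeq-\gamma I$. By (9), each $\Phi_k$ is $\frac\nu2$-strongly convex within distance $3r$ of $x$. Hence $D_k\ge-\|e_k\|^2/\nu\ge-\epsilon^2/\nu$. Since $\epsilon^2/\nu=4\mathscr E/K^2$, inequality (8) gives
$$E_T\le2f(x)+\frac{3K\epsilon^2}\nu+\frac{3\mathscr E}K\le2f(x)+0.15\,\mathscr E .$$
If the phase is not localized, inspect $x_T$ and $x_{T-1}$. One of them has value at most $f(x)-0.4\,\mathscr E$, which is progress.

If the phase is localized, return $\bar x$. Lemma 9 gives $\|\nabla f(\bar x)\|\le\epsilon$ and $\|\nabla^2f(\bar x)-H\|\le\sqrt3\rho R\le\gamma$. ∎

### B.4 Proof of Theorem 4

In each stage, run the procedure of Lemma 12 and then that of Lemma 13. If neither makes progress, stop. Output $\bar x$ if it was returned, and any point otherwise.

There are at most $N_0$ stages. By a union bound, with probability at least $1-\delta$, every stage that reaches the second procedure has $H\succeq-\gamma I$. The output is then a $4\epsilon$-second-order stationary point.

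The number of requests and additional evaluations is at most
$$O\big(N_0\chi^3\sqrt{\Lambda/\gamma}\big)=O\big(\Lambda^{1/2}\rho^{1/4}\Delta\epsilon^{-7/4}\chi^3\big).$$
Lemma 10 bounds the expected number of calls to $\mathcal A$ by the same order. Within a request, each call is accompanied by $O(1)$ evaluations. Running the algorithm with $\epsilon/4$ in place of $\epsilon$ proves the theorem. ∎

### B.5 Proof of Theorem 5

(a) Restrict to $(\lambda/3)$-smooth functions. By Proposition 6(a), one gradient query implements a $(\lambda,0)$-descent method. Theorem 1 now applies with $\ell=\lambda/3$.

(b) Let $h$ be $(\lambda/2)$-smooth and $(\rho/8)$-Hessian Lipschitz, with $h(0)-\inf h\le\Delta/2$. Define
$$f(x)=\max_c\Big\{h(c)-\frac\lambda2\|x-c\|^2\Big\}.$$
The maximizer is the unique $c$ with $x=\Psi(c)$, where $\Psi(c)=c-\nabla h(c)/\lambda$. The map $\Psi$ is a $C^1$ diffeomorphism with $2$-Lipschitz inverse. At $x=\Psi(c)$,
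$$\nabla f(x)=\lambda(c-x)=\nabla h(c),\qquad\nabla^2f(x)=\lambda\Big[\big(I-\nabla^2h(c)/\lambda\big)^{-1}-I\Big].$$
The inverse matrix has norm at most $2$. So $\nabla^2f$ is Lipschitz with constant $4\cdot\frac\rho8\cdot2=\rho$.

We have $f\ge h$. Smoothness of $h$ gives $f(0)\le h(0)+\|\nabla h(0)\|^2/\lambda\le h(0)+\Delta/2$. Hence $f(0)-\inf f\le\Delta$.

For all $z$ we have $\Phi_{\lambda,c}(z)\ge h(c)$, with equality exactly at $z=\Psi(c)$. So the minimizer, together with $f$ and $\nabla f$ there, can be computed from $h(c)$ and $\nabla h(c)$.

Finally, if $\|\nabla f(x)\|\le\epsilon$ and $x=\Psi(c)$, then
$$\|\nabla h(x)\|\le\|\nabla h(c)\|+\tfrac\lambda2\|x-c\|\le\tfrac32\epsilon .$$
An algorithm in model (b) therefore yields a first-order algorithm for $h$ with the same number of queries. Theorem 1 gives the bound. ∎

## Appendix C: Auxiliary Lemmas

**Proof of Lemma 2.** Let $\Pr[J=t]=\frac1{m+1}\big(\frac m{m+1}\big)^t$. Then $\Pr[J>s]=m\Pr[J=s]$. Multiply (2) by $\Pr[J=t]$ and sum over $t$. Exchanging the order of summation gives (1) for $z^+=z_J$. ∎

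The next lemma is the usual analysis of recursive gradient estimators (Nguyen et al., 2017; Fang et al., 2018; Gorbunov et al., 2021), with a bias allowed.

**Lemma 14.** *Let $f$ be $\ell$-smooth, and let $m\ge16$ be an integer. Suppose we can draw:*

- *unbiased estimates of $\nabla f(z)$ with variance at most $\varsigma_0^2$;*
- *estimates of $\nabla f(z')-\nabla f(z)$ with bias at most $b_1\|z'-z\|$ and variance at most $b_2^2\|z'-z\|^2$.*

*Then there is a descent method with*
$$\lambda=16\Big(\frac\ell m+b_1+\frac{b_2}{\sqrt m}\Big),\qquad\sigma^2=2\varsigma_0^2 .$$
*In expectation, a call runs at most two epochs. Each epoch uses one gradient estimate and at most $m$ difference estimates.*

**Proof.** Take steps $z_{s+1}=z_s-\eta h_s$ with $\eta=4/(m\nu)$. Here $h_s$ is $\nu(z_s-c)$ plus a running estimate of $\nabla f(z_s)$. That estimate is drawn afresh at the start of each epoch of $m$ steps, and is updated by difference estimates within the epoch.

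Let $\xi_s=h_s-\nabla\Phi(z_s)$. Since $\eta(\ell+\nu)\le\frac12$, smoothness gives
$$\Phi(z_{s+1})\le\Phi(z_s)-\frac\eta2\|\nabla\Phi(z_s)\|^2-\frac\eta4\|h_s\|^2+\frac\eta2\|\xi_s\|^2 .$$
Number the steps of an epoch from zero. Split $\xi_s$ into a martingale and an accumulated bias. This gives
$$\mathbb E\|\xi_s\|^2\le2\varsigma_0^2+2\eta^2(b_2^2+mb_1^2)\sum_{j<s}\mathbb E\|h_j\|^2 .$$
For $\nu\ge\lambda$ we have $2m\eta^2(b_2^2+mb_1^2)\le\frac12$. So for every $t\le m$,
$$\sum_{s<t}\mathbb E\|\xi_s\|^2\le2t\varsigma_0^2+\frac12\sum_{s<t}\mathbb E\|h_s\|^2 .$$
Thus (2) holds on every initial segment of an epoch. Adding over epochs proves it for all $t$. Now apply Lemma 2. The expected number of epochs is $\mathbb E\lceil J/m\rceil\le2$. ∎

**Proof of Proposition 6.**

(a) Let $\nu\ge3\ell$ and $z^+=z-\nabla\Phi(z)/\nu$. Since $\|\nabla^2\Phi-\nu I\|\le\nu/3$,
$$\|\nabla\Phi(z^+)\|\le\tfrac13\|\nabla\Phi(z)\|,\qquad\Phi(z)-\Phi(z^+)\ge\tfrac1{3\nu}\|\nabla\Phi(z)\|^2 .$$
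These imply (1). For $\nu\ge\ell$, a stochastic gradient step of size $1/(2\nu)$ lowers $\Phi$ in expectation by at least $(\|\nabla\Phi\|^2-\varsigma^2)/(4\nu)$. This gives (2) with $m=8$.

(b) Choose coordinate $i$ with probability proportional to $L_i+\nu$, and use step size $1/(L_i+\nu)$. For $\nu\ge\bar\ell$, the expected decrease is at least
$$\frac{\|\nabla\Phi\|^2}{2d(\bar\ell+\nu)}\ge\frac{\|\nabla\Phi\|^2}{4d\nu}.$$
This gives (2) with $m=8d$.

(c) Obtain $z_0$ from $z$ by minimizing $\Phi$ over the second block. Let each subsequent step minimize over the first block and then the second. At every $z_t$, the gradient is supported on the first block. Comparison with a gradient step in that block shows a decrease of at least $\|\nabla\Phi(z_t)\|^2/(2(\ell_1+\nu))$. For $\nu\ge\ell_1$, this gives (2) with $m=8$.

(d) Let $z^+$ minimize
$$y\mapsto f_0(y)+h(z)+\langle\nabla h(z),y-z\rangle+\ell_h\|y-z\|^2+\tfrac\nu2\|y-c\|^2 .$$
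This function equals $\Phi(z)$ at $z$ and is at least $\Phi(y)+\frac{\ell_h}2\|y-z\|^2$. Hence $\Phi(z)-\Phi(z^+)\ge\frac{\ell_h}2\|z^+-z\|^2$. Its gradient vanishes at $z^+$, so $\|\nabla\Phi(z^+)\|\le3\ell_h\|z^+-z\|$. These imply (1) for $\nu\ge36\ell_h$.

(e) Use exact gradients, and estimate differences with one uniformly random component. Apply Lemma 14 with $\varsigma_0=b_1=0$, $b_2=\ell$ and $m=16n$.

(f) Use exact gradients. To estimate a difference, each worker independently sends one uniformly random coordinate of $\nabla f_i(z')-\nabla f_i(z)$, multiplied by $d$, and the server averages. Apply Lemma 14 with $\varsigma_0=b_1=0$, $b_2=\ell\sqrt{d/n}$ and $m=16d$.

(g) One round gives a gradient estimate with variance $\varsigma_0^2=\varsigma^2/(M\tau)$. To estimate a difference along $u=z'-z\ne0$, fix $s>0$ and put $t=\max\{1,s/\|u\|\}$. One machine draws stochastic gradients at $z+tu$ and $z$, subtracts them, and divides by $t$. The variance is at most $2\varsigma^2\|u\|^2/s^2$. The bias is at most
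$$\|u\|\int_0^1\big\|\nabla^2f(z+\phi tu)-\nabla^2f(z+\phi u)\big\|\,d\phi\le\frac{\rho s}2\|u\| .$$
Apply Lemma 14 with $b_1=\rho s/2$, $b_2=\sqrt2\,\varsigma/s$, $m=\lfloor\tau/2\rfloor$ and $s=\sqrt{\varsigma/\rho}\,\tau^{-1/4}$. Each epoch takes two communication rounds. ∎
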